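\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\C{\mathcal{C}}
\def\PP{\mathcal{P}}
\def\W{\mathcal{W}}
\def\V{\mathcal{V}}
\def\LL{\mathcal{L}}
\def\fa{\mathfrak{a}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Invariance pressure and limit sets]{Bowen's equations for invariance pressure and the dimension of limit sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least invariance pressure needed to keep a set of positive volume bounded, for control systems acting by right translations on $\Gamma\backslash G$. When $\Gamma$ is a non-elementary Kleinian group on the $d$-sphere, we allow any compact control range, finite ones included, whose semigroup fixes none of its limit points. If the dimensions of the conical limit sets of the group and the semigroup add up to more than $d$, we obtain an exact formula in which $\Gamma$ enters only through the codimension $c$ of its conical limit set. If moreover the controls are contracting similarities, $c$ is the root of Bowen's equation. If the dimensions add up to less than $d$, feedback is useless for almost every state. For Zariski dense $\Gamma$ in a semisimple group of any rank, and accessible systems with a Jordan projection in the interior of the limit cone, we prove a variational principle in terms of Quint's growth indicator. In particular, the least data rate that keeps a unit speed vehicle with curvature at most $\alpha\in(0,1)$ bounded in a non-elementary hyperbolic manifold is $c\sqrt{1-\alpha^2}$.
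\end{abstract}
\keywords{Control systems; Bowen's equations; Invariance pressure; BS invariance dimension; Limit sets; Growth indicator}
\subjclass[2020]{37C45, 37D35, 22E40, 93C10, 93C55}
\maketitle

\section{Introduction}

In 1979, Bowen \cite{Bo} expressed the Hausdorff dimension of the limit set of a quasi-Fuchsian group as the zero of a pressure function. Barreira and Schmeling \cite{BS} later attached a Carath\'eodory dimension to every positive potential and showed that it solves an equation of the same kind. On the geometric side, Bishop and Jones \cite{BJ} proved that the conical limit set of a non-elementary Kleinian group has dimension equal to the critical exponent. Quint \cite{Q} found the substitute for this exponent in higher rank, the growth indicator.

In control theory, the feedback entropy of Nair et al.\ \cite{NEMM} and the invariance entropy of Colonius and Kawan \cite{CK} measure the data rate needed to keep a system in a compact set. Colonius, Cossich and Santana \cite{CCS} added a potential on the control range and obtained invariance pressure. Exact values are known for hyperbolic linear systems \cite{CCS2} and, in the case of entropy, for uniformly hyperbolic control sets \cite{DK}. In both cases a single control keeps only finitely many orbits in the set for all time. When it keeps a fractal family of orbits, Kawan and Da Silva \cite{KD} and Kawan \cite{Ka} bounded the entropy from below by the unstable exponents minus a fibre entropy. In \cite{Ka} this bound is shown to be sharp in two extreme cases, namely when the fibres are finite and when the bound vanishes.

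Yang, Chen, Yang and Zhou \cite{YCYZ}, building on \cite{ZH}, established Bowen's equations for invariance pressure. Their roots, the induced invariance pressure and the BS invariance dimension, depend on an invariant partition, that is, on a controller that has already been chosen. This leaves open whether the root for the best controller is a geometric dimension, as Bowen's root was. The purpose of this paper is to answer that question on the spaces from which Bowen's equation came, and to compute the whole pressure function there.

Let $G$ be a non-compact connected semisimple real algebraic group, $\Gamma$ a discrete subgroup, and $X=\Gamma\backslash G$ with its invariant volume. Let $U$ be a compact metric space and $u\mapsto g_u\in G$ a continuous map. We consider
\begin{equation}\label{sys}
x_{n+1}=x_ng_{u_n},\qquad x_n\in X,\ u_n\in U.
\end{equation}
For a word $\omega\in U^n$ put $l(\omega)=n$, $g_\omega=g_{\omega_0}\cdots g_{\omega_{n-1}}$ and $S\varphi(\omega)=\sum_{j<n}\varphi(\omega_j)$. Let $\Pi$ be the semigroup of all $g_\omega$, the empty word included. The task is to keep the state bounded, and its price is
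$$\PP(\varphi)=\inf\{P_{inv}(\varphi,K,Q): K\subset Q\subset X \text{ compact},\ \vol K>0\},\qquad \varphi\in C(U,\R),$$
where $P_{inv}$ is the invariance pressure recalled in section 2. Thus $\PP(0)$ is the least data rate, in nats per step.

We begin with $G=SO_0(d+1,1)$, $d\ge1$, acting on $\HH=\HH^{d+1}$. Fix $o\in\HH$ and write $|g|=\dist(o,go)$. The \emph{limit points} of $\Pi$ are the points of $\partial\HH$ at which $\Pi o$ accumulates. Such a point $\xi$ is \emph{conical} if it is approached within bounded distance of the ray $[o,\xi)$. The conical limit points form the set $\Lambda_c(\Pi)$, and $\Lambda_c(\Gamma)$ is defined likewise. The \emph{type} of $\omega\in U^n$ is $\frac1n(|g_\omega|,S\varphi(\omega))$. For an open set $V\subset\R^2$, let $N_n(V)$ be the largest number of words of length $n$ and type in $V$ whose points $g_\omega o$ are at mutual distance at least $1$. Put
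$$H_\varphi(\ell,s)=\inf_{V\ni(\ell,s)}\limsup_{n\to\infty}\frac1n\log N_n(V).$$
This function does not involve $\Gamma$. The first theorem assumes no controllability, so $U$ may be finite, and $\Gamma$ need not be finitely generated.

\begin{thm}\label{A}
Let $\Gamma<SO_0(d+1,1)$ be discrete and non-elementary, and put $c=d-\dim_H\Lambda_c(\Gamma)$. Suppose that no limit point of $\Pi$ is fixed by all of $\Pi$.
\begin{enumerate}
\item If $\dim_H\Lambda_c(\Pi)>c$, then for every $\varphi\in C(U,\R)$ the number $\PP(\varphi)$ is finite and
$$\PP(\varphi)=\min\{c\ell+s: H_\varphi(\ell,s)\ge c\ell\}.$$
\item If $\dim_H\Lambda_c(\Pi)<c$, then for almost every $x\in X$ the only control sequences that keep $x$ in a compact set are those whose products $g_{u_0}\cdots g_{u_n}$ are bounded in $G$.
\end{enumerate}
\end{thm}

The term $c\ell$ is the volume expansion $d\ell$ minus the orbit growth of $\Gamma$, so it has the form of the bounds in \cite{KD,Ka}. The constraint says that enough different controls of the given type must exist to carry this rate. For similarities the theorem gives a geometric Bowen's equation.

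\begin{thm}\label{B}
Let $\Gamma$ and $c$ be as in Theorem \ref{A}. Suppose that each $g_u$ acts on $\R^d=\partial\HH\setminus\{\infty\}$ as a similarity of ratio $e^{-\psi(u)}<1$, and that the attractor $\Lambda_U$ of these similarities has $\dim_H\Lambda_U>c$. Then $d-\dim_H\Lambda_c(\Gamma)$ is the unique root of the equation
$$\PP(-t\psi)=0.$$
If in addition $U$ is finite and the sets $g_u\Lambda_U$ are pairwise disjoint, then
$$\PP(\varphi)=\min\Big\{\sum_u p_u\big(c\psi(u)+\varphi(u)\big):\ -\sum_u p_u\log p_u\ge c\sum_u p_u\psi(u)\Big\},$$
where $p$ ranges over probability vectors on $U$.
\end{thm}

For a quasi-Fuchsian closed surface group, the root is thus the codimension of Bowen's quasi-circle.

For general $G$, let $\kappa,\lambda:G\to\fa^+$ be the Cartan and Jordan projections, and let $2\rho$ be the sum of the positive roots with multiplicities. Let $\LL$, $\Psi$ and $\Lambda$ be the limit cone of $\Gamma$, its growth indicator and its limit set in the flag manifold. The role of the codimension is played by the function
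$$c_\Gamma=2\rho-\Psi:\fa^+\to[0,\infty].$$
Let $J_\varphi$ be the compact set of limits of $\frac1{l(\omega)}(\kappa(g_\omega),S\varphi(\omega))$ as $l(\omega)\to\infty$, a weighted form of the joint spectrum of Breuillard and Sert \cite{BrS}. Call the system \emph{accessible} if $\{g_\omega:\omega\in U^k\}$ has interior points for some $k$. Let $D$ be the set of attracting flags of the loxodromic elements of $\inte\Pi$, and put
$$\Omega=\{\Gamma x\in X: xD\cap\Lambda\ne\emptyset\}.$$

\begin{thm}\label{Cthm}
Let $\Gamma$ be a Zariski dense discrete subgroup of $G$, or a non-elementary discrete subgroup of $G=SO_0(d+1,1)$. Suppose that \eqref{sys} is accessible and that $\lambda(g)\in\inte\LL$ for some $g\in\Pi$. Then $\Omega$ is open and non-empty. For every compact $K\subset\Omega$ of positive volume and every $\varphi\in C(U,\R)$,
\begin{align*}
\inf_{Q}P_{inv}(\varphi,K,Q)=\PP(\varphi)&=\min_{(v,s)\in J_\varphi}\{c_\Gamma(v)+s\}\\
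&=\inf_\nu\Big\{c_\Gamma(\lambda(\nu))+\int\varphi(\omega_0)\,d\nu(\omega)\Big\}.
\end{align*}
Here $Q\supset K$ ranges over compact sets, $\nu$ ranges over ergodic shift-invariant probability measures on $U^\N$, and $\lambda(\nu)$ is the $\nu$-almost sure limit of $\frac1n\kappa(g_{\omega_0}\cdots g_{\omega_{n-1}})$.
\end{thm}

These formulas also evaluate the quantities of \cite{YCYZ} for the best choice of partition.

\begin{thm}\label{Dthm}
Assume the hypotheses of Theorem \ref{A}(1) or of Theorem \ref{Cthm}, and let $\varphi,\psi\in C(U,\R)$ with $\psi>0$. Let $(Q,\C)$ range over the controlled invariant sets of positive volume and their invariant partitions. Then
$$\PP(\varphi)=\inf_{Q,\C}P_{inv}(\varphi,Q,\C)=\inf_{Q,\C}P_\C(\varphi,Q,Q).$$
The unique root of $\PP(\varphi-t\psi)=0$ is $\inf_{Q,\C}P_{inv,\psi}(\varphi,Q,\C)$. For $\varphi=0$ it also equals $\inf_{Q,\C}\dim^{BS}_\C(\psi,Q,Q)$.
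\end{thm}

Finally, consider the \emph{Dubins vehicle}, which moves in $\Gamma\backslash\HH$ at unit speed with geodesic curvature at most $\alpha$. Its controllability on non-positively curved surfaces was studied by Sigalotti and Chitour \cite{SC}. Sampled at integer times, it is a system \eqref{sys} on the frame bundle.

\begin{cor}\label{E}
Let $\Gamma<SO_0(d+1,1)$ be discrete and non-elementary, and let $0<\alpha<1$. For the Dubins vehicle and every compact $K\subset\Omega$ of positive volume,
$$\inf_Q h_{inv}(K,Q)=\sqrt{1-\alpha^2}\,\big(d-\dim_H\Lambda_c(\Gamma)\big).$$
If $\Gamma$ is convex cocompact, every sufficiently large compact $Q$ attains the infimum. If $\Gamma\backslash\HH$ is a regular cover of a closed hyperbolic manifold, then $\Omega=X$, and the infimum is zero exactly when the deck group is amenable.
\end{cor}

The lower bounds refine the volume argument of \cite{CK,KD}. The upper bound in Theorem \ref{A} uses the Cantor set construction of Bishop and Jones, which Mercat \cite{Me} and Das, Simmons and Urba\'nski \cite{DSU} extended to semigroups. It also uses the intersection theorem of Kahane \cite{Kah} and Mattila \cite[Chapter 13]{Ma}, which takes the place of controllability. The upper bound in Theorem \ref{Cthm} uses a random covering in the manner of Rogers \cite{Ro}. In Theorem \ref{A} we do not treat the case $\dim_H\Lambda_c(\Pi)=c$, and we do not claim that the confined sets have interior points.

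Section 2 fixes the definitions and reduces upper and lower bounds for the pressure to two criteria. Section 3 proves Theorems \ref{A} and \ref{B}. Section 4 proves Theorems \ref{Cthm} and \ref{Dthm} and Corollary \ref{E}.

\section{The setup of control systems on homogeneous spaces}

In this section, we recall the invariance pressures and prove the estimates that are common to all ranks.

Let $K\subset Q\subset X$ be compact. A set $\mathcal S\subset U^n$ is \emph{$(n,K,Q)$-spanning} if for each $x\in K$ some $\omega\in\mathcal S$ keeps $x$ in $Q$ at the times $0,\dots,n$. Following \cite{CCS,CCS2}, put
$$P_{inv}(\varphi,K,Q)=\limsup_{n\to\infty}\frac1n\log\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{S\varphi(\omega)},$$
where $\mathcal S$ ranges over the at most countable spanning sets and $\inf\emptyset=\infty$. The invariance entropy is $h_{inv}(K,Q)=P_{inv}(0,K,Q)$.

A compact set $Q$ is \emph{controlled invariant} if each of its points can be kept in $Q$ forever. An \emph{invariant partition} $\C$ with step $\tau$ is a finite Borel partition of $Q$ in which each cell carries a word of length $\tau$ that keeps it in $Q$. Iterating this feedback divides $Q$ into cylinders $I$ of length $n$, according to the first $n$ cells visited. Each of them has a control word $\omega_I\in U^{n\tau}$, and $I\subset Q\cap Qg_{\omega_I}^{-1}$. The upper capacity invariance pressure is
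$$P_{inv}(\varphi,Q,\C)=\limsup_{n\to\infty}\frac1{n\tau}\log\sum_{I\text{ of length }n}e^{S\varphi(\omega_I)}.$$
The Pesin--Pitskel invariance pressure $P_\C(\varphi,Q,Q)$ is the value of $\beta$ at which
$$\lim_{N\to\infty}\inf\sum_ie^{-\beta l(\omega_{I_i})+S\varphi(\omega_{I_i})}$$
drops from $\infty$ to $0$, the infimum being over covers of $Q$ by cylinders $I_i$ of lengths at least $N$. Covers by cylinders of equal length give $P_\C(\varphi,Q,Q)\le P_{inv}(\varphi,Q,\C)$. By \cite[Theorems 1.2 and 1.3]{YCYZ}, for $\psi>0$ the numbers $P_{inv,\psi}(\varphi,Q,\C)$ and $\dim^{BS}_\C(\psi,Q,Q)$ are the unique zeros of the strictly decreasing functions $t\mapsto P_{inv}(\varphi-t\psi,Q,\C)$ and $t\mapsto P_\C(-t\psi,Q,Q)$. This may be taken as their definition.

We use the standard structure theory of $G$, for which we refer to \cite{BQ}. Write $G=G_oe^{\fa^+}G_o$ with $G_o$ maximal compact, so that $g\in G_oe^{\kappa(g)}G_o$ and $\lambda(g)=\lim\kappa(g^n)/n$. For a Weyl-invariant Euclidean norm on $\fa$,
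\begin{equation}\label{cartan}
\|\kappa(g_1gg_2)-\kappa(g)\|\le\|\kappa(g_1)\|+\|\kappa(g_2)\|.
\end{equation}
Let $A=e^{\fa}$, let $M$ be its centralizer in $G_o$, and let $N^\pm$ be the groups of the positive and negative roots. The flag manifold is $G/MAN^+$, with base point $\xi_0$. An element $g$ is \emph{loxodromic} if $\lambda(g)\in\inte\fa^+$. In that case $g=hme^{\lambda(g)}h^{-1}$ with $h\in G$ and $m\in M$, and the flag $h\xi_0$ attracts an open dense set of flags. For $G=SO_0(d+1,1)$ we identify $\fa$ with $\R$ so that $\kappa(g)=|g|$ and $2\rho(\ell)=d\ell$. The Haar measure of $G$, which is bi-invariant, is also denoted by $\vol$.

\begin{lem}\label{vol}
Let $B$ be a compact neighbourhood of $e$ in $G$ and let $Q\subset X$ be compact. There is $C$ such that for all $g\in G$,
\begin{gather}
C^{-1}e^{-2\rho(\kappa(g))}\le\vol(B\cap gBg^{-1})\le Ce^{-2\rho(\kappa(g))},\label{v1}\\
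\vol(Q\cap Qg^{-1})\le Ce^{-2\rho(\kappa(g))}\,\#\{\gamma\in\Gamma:\|\kappa(\gamma)-\kappa(g)\|\le C\}.\label{v2}
\end{gather}
\end{lem}

\begin{proof}
Shrinking or enlarging $B$, we may assume that it is invariant under conjugation by $G_o$, and then that $g=e^z$ with $z\in\fa^+$. Take a box $B_0=B^-B^0B^+\subset B$. Here $B^0$ is a compact neighbourhood of $e$ in $MA$, and $B^\pm\subset N^\pm$ are exponentials of balls for an inner product that makes the root spaces orthogonal. On $N^-MAN^+$, Haar measure is the product of Haar measure on $N^-$ and a measure on $MAN^+$. Hence
$$B_0\cap gB_0g^{-1}=(gB^-g^{-1})B^0B^+$$
has volume $e^{-2\rho(z)}\vol B_0$. This gives the lower bound in \eqref{v1}. For the upper bound, cover $B$ by finitely many sets $b_iB_1$ with $B_1^{-1}B_1\subset B_0$. Each set $b_iB_1\cap gb_jB_1g^{-1}$ lies in a left translate of $B_0\cap gB_0g^{-1}$.

For \eqref{v2}, take a compact neighbourhood $B'$ of $e$ whose image in $X$ contains $Q$. Then
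$$\vol(Q\cap Qg^{-1})\le\sum_{\gamma\in\Gamma}\vol(B'\cap\gamma B'g^{-1}).$$
Only $\gamma\in B'gB'^{-1}$ contribute, and each set on the right lies in a left translate of $B''\cap gB''g^{-1}$, where $B''=B'^{-1}B'$. Now apply \eqref{cartan} and \eqref{v1}.
\end{proof}

\begin{df}
A finite set $\V\subset U^\tau$ is \emph{confining} if there are compact sets $K\subset Q_1$ with $\vol K>0$ such that each $x\in K$ is kept in $Q_1$ forever by some infinite concatenation of words of $\V$.
\end{df}

\begin{prop}\label{crit}
Let $\varphi\in C(U,\R)$ and $\beta\in\R$. Consider the three numbers $\PP(\varphi)$, $\inf_{Q,\C}P_{inv}(\varphi,Q,\C)$ and $\inf_{Q,\C}P_\C(\varphi,Q,Q)$, with $(Q,\C)$ as in Theorem \ref{Dthm}.
\begin{enumerate}
\item Suppose that for each compact $Q$ there are Borel sets $Z_n$ with $\sum_n\vol Z_n<\infty$ such that
$$\vol\big((Q\cap Qg_\omega^{-1})\setminus Z_n\big)\le e^{-\beta n+S\varphi(\omega)}$$
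for all large $n$ and all $\omega\in U^n$. Then the three numbers are at least $\beta$.
\item If some confining set $\V\subset U^\tau$ has $\sum_{\omega\in\V}e^{S\varphi(\omega)}\le e^{\beta\tau}$, then the three numbers are at most $\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $K\subset Q$ have positive volume, and take $N$ large with $\sum_{n\ge N}\vol Z_n\le\frac12\vol K$. If countably many sets $Q\cap Qg_{\omega^i}^{-1}$ with $l(\omega^i)\ge N$ cover $K$, then
$$\sum_ie^{-\beta l(\omega^i)+S\varphi(\omega^i)}\ge\tfrac12\vol K.$$
This applies to spanning sets and, with $K=Q$, to covers by cylinders.

(2) Let $\Sigma\subset U^\N$ be the compact set of all shifts of infinite concatenations of words of $\V$. Let $Q$ be the set of points that some element of $\Sigma$ keeps in $Q_1$ forever. Then $Q$ is compact and contains $K$. Since $\Sigma$ is shift-invariant, such trajectories stay in $Q$. So $Q$ is controlled invariant, and the finite set $\Sigma_n$ of prefixes of length $n$ is $(n,Q,Q)$-spanning. Each prefix consists of whole words of $\V$ and at most two fragments. Therefore
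$$\sum_{\omega\in\Sigma_n}e^{S\varphi(\omega)}\le Ce^{\beta n},$$
and $\PP(\varphi)\le\beta$. Order $\Sigma_n$ and assign to each $x\in Q$ the first word that keeps it in $Q$. This is an invariant partition $\C_n$ with step $n$, and $P_{inv}(\varphi,Q,\C_n)\le\beta+\frac1n\log C$.
\end{proof}

\section{Bowen's equation on hyperbolic manifolds}

In this section, $G=SO_0(d+1,1)$, and $\Gamma$ and $\Pi$ are as in Theorem \ref{A}. We build Cantor sets from control words in subsection 3.1, intersect them with the limit set of $\Gamma$ in subsection 3.2, and prove Theorems \ref{A} and \ref{B} in subsection 3.3.

\subsection{Codes and Cantor sets}
Let
$$(p|q)_z=\tfrac12\big(\dist(z,p)+\dist(z,q)-\dist(p,q)\big),\qquad (p|q)=(p|q)_o.$$
The product $(p|q)$ extends continuously to the closed ball $\overline\HH$ and is infinite exactly when $p=q\in\partial\HH$. On $\partial\HH$, the function $e^{-(\xi|\eta)}$ is half the chordal metric. We use the following standard facts.
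\begin{enumerate}
\item[(H1)] $(p|q)_z\ge\min\{(p|y)_z,(y|q)_z\}-1$, and $z$ is within $(p|q)_z+O(1)$ of the geodesic $[p,q]$.
\item[(H2)] If $(p_{j-1}|p_{j+1})_{p_j}\le C$ and $\dist(p_j,p_{j+1})>2C+3$ for all $j$, then $(p_i|p_k)_{p_j}\le C+2$ for all $i<j<k$. This follows from (H1) by induction.
\end{enumerate}

Put $\ell_0=\max_u|g_u|$ and let $Y$ be the closure of $\Pi o$ in $\overline\HH$. For each $(p,q)\in\overline\HH\times Y$ there is a word $f$ of length at most one with $(p|g_fq)<\infty$. Indeed, the empty word works unless $p=q$ is a limit point of $\Pi$, and then some $g_u$ moves $q$. By compactness there are a constant $C_0$ and a partition of $\overline\HH$ into finitely many \emph{cells} with the following property. For any cells $I,I'$ there is a word $f=f(I,I')$ of length at most one such that
\begin{equation}\label{cells}
(p|g_fq)\le C_0\qquad\text{for all }p\in I,\ q\in I'\cap Y.
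\end{equation}

\begin{df}
A \emph{code} of radius $R\in\N$ is a non-empty set $\W$ of words, possibly of different lengths, such that $R\le|g_\omega|<R+1$ for all $\omega\in\W$ and the points $g_\omega o$ are at mutual distance at least $1$.
\end{df}

A code of radius $R$ has $O(e^{dR})$ words. In the next two lemmas all constants depend only on the family $(g_u)$.

\begin{lem}\label{glue}
There is $C_1$ with the following property. Given codes $\W_1,\W_2$ of radii $R_1,R_2$, there is a code $\W$ of some radius $R$ with
$$|R-R_1-R_2|\le C_1,\qquad\#\W\ge e^{-C_1}\,\#\W_1\,\#\W_2,$$
whose words have the form $\omega_1f\omega_2$ with $\omega_i\in\W_i$ and $l(f)\le1$.
\end{lem}

\begin{proof}
Write $g_i=g_{\omega_i}$. Keeping a fixed proportion of each code, we may assume that all points $g_1^{-1}o$ lie in one cell $I$ and all points $g_2o$ in one cell $I'$. Let $f=f(I,I')$ and $z=g_1g_fg_2o$. By \eqref{cells},
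$$\dist(o,z)=R_1+R_2+O(1),\qquad(g_1o|z)=|g_1|-(g_1^{-1}o|g_fg_2o)\ge R_1-C_0.$$
Suppose that another pair $(\omega_1',\omega_2')$ gives a point within distance $1$ of $z$. By (H1), $(g_1o|g_1'o)\ge R_1-C_0-2$, so $\dist(g_1o,g_1'o)=O(1)$. This leaves boundedly many choices for $\omega_1'$. For each of them $g_2'o$ lies in a prescribed unit ball, which leaves boundedly many choices for $\omega_2'$. Hence a fixed proportion of the pairs give points at mutual distance at least $1$. A fixed proportion of those have the same value of $\lfloor\dist(o,z)\rfloor$.
\end{proof}

\begin{lem}\label{cantor}
There is $C_2>0$ with the following property. Let $\W$ be a code of radius $R$ with $\log\#\W>C_2$. Then there are a word $f$ with $l(f)\le1$ and a set $\V\subset\{f\omega:\omega\in\W\}$ such that:
\begin{enumerate}
\item for every sequence $(v_j)$ in $\V$, the points $g_{v_1}\cdots g_{v_j}o$ converge to some $\xi\in\partial\HH$ and lie within $C_2$ of $[o,\xi)$;
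\item the set $\Delta$ of these limits is compact, and
$$\dim_H\Delta\ge\frac{\log\#\W-C_2}{R+C_2}.$$
\end{enumerate}
\end{lem}

\begin{proof}
Taking $C_2$ large forces $R$ to be large. Let $L$ be a constant to be chosen. Keep a proportion of $\W$, depending only on $L$, such that all $g_\omega^{-1}o$ lie in one cell $I$, all $g_\omega o$ lie in one cell $I'$, and the points $g_\omega o$ are $L$-separated. Let $\V$ consist of the retained words preceded by $f=f(I,I')$. For $v,v'\in\V$ we have
$$R-\ell_0\le|g_v|\le R':=R+\ell_0+1,\qquad(g_v^{-1}o|g_{v'}o)\le C_0+\ell_0,$$
and $\dist(g_vo,g_{v'}o)\ge L$ if $v\ne v'$.

Put $p_j=g_{v_1}\cdots g_{v_j}o$ and $t_j=\dist(o,p_j)$. By (H2), $(o|p_k)_{p_j}=O(1)$ for $j<k$, with a constant independent of $L$. Hence
$$t_{j+1}=t_j+R+O(1),\qquad(p_j|p_k)\ge t_j-O(1).$$
So $p_j$ converges to a point $\xi\in\partial\HH$ with $(p_j|\xi)\ge t_j-O(1)$. By (H1), $\xi$ depends continuously on the sequence and (1) holds.

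Let a second sequence, with points $p_j'$ and limit $\xi'$, first differ from $(v_j)$ in position $j+1$. Then
$$(p_{j+1}|p_{j+1}')\le t_j+R+O(1)-L/2,$$
whereas $(p_{j+1}|\xi)$ and $(p_{j+1}'|\xi')$ are at least $t_j+R-O(1)$. If $L$ is a large enough constant, two applications of (H1) give $(\xi|\xi')\le t_j+R\le(j+1)R'$. Thus the inverse coding $\Delta\to\V^\N$ is well defined. It is Lipschitz when sequences that share exactly $j$ initial terms are at distance $e^{-jR'}$. In this metric $\V^\N$ has dimension $\log\#\V/R'$, which proves (2).
\end{proof}

Let $N(R)$ be the largest size of a code of radius $R$. The last lemma gives the following form of the theorem of \cite{Me,DSU}, with $\dim_H\emptyset=0$:
\begin{equation}\label{mercat}
\dim_H\Lambda_c(\Pi)=\limsup_{R\to\infty}\frac1R\log^+N(R).
\end{equation}
Indeed, $\Delta\subset\Lambda_c(\Pi)$ yields ``$\ge$''. For ``$\le$'', take a largest code of each radius $R$ and project its points radially to $\partial\HH$. A limit point approached within distance $r$ of its ray lies within $O_r(e^{-R})$ of one of these $N(R)$ projections, for infinitely many $R$. Such points form a set of zero $t$-dimensional Hausdorff measure whenever $t>0$ and $\sum_RN(R)e^{-tR}<\infty$.

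\subsection{Intersections of limit sets}
The next lemma is the M\"obius form of the theorem of Kahane and Mattila. We include the short proof.

\begin{lem}\label{inter}
Let $\Delta_1,\Delta_2\subset\partial\HH$ be compact with $\dim_H\Delta_1+\dim_H\Delta_2>d$. Then the closed set $\{x\in G:x\Delta_1\cap\Delta_2\ne\emptyset\}$ has positive volume.
\end{lem}

\begin{proof}
Let $G_\infty$ be the group of orientation-preserving similarities of $\R^d$. It suffices to show that the set meets $G_\infty$ in positive Haar measure. Applied to $y\Delta_1$, this gives the same on every coset $G_\infty y$, and Fubini's theorem then applies.

By Frostman's lemma there are probability measures $\mu_i$, compactly supported in $\Delta_i\cap\R^d$, that give mass $O(r^{a_i})$ to balls of radius $r$, where $a_i<d<a_1+a_2$. Let $L$ be the product of a uniform scalar in $[1,2]$ and an independent uniform element of $SO(d)$. Let $\sigma_L$ be the image of $\mu_1\times\mu_2$ under $(\xi,\eta)\mapsto\eta-L\xi$.

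For $\zeta\ne0$, the vector $L\zeta$ has density $O(|\zeta|^{-d})$ and norm at most $2|\zeta|$. With $r'=\max\{r,|\zeta|\}$, the probability that $|\eta-\eta'-L\zeta|\le r$ is therefore $O((r/r')^d)$. It is zero unless $|\eta-\eta'|\le3r'$. Taking $\zeta=\xi-\xi'$ and integrating first over $\eta,\eta'$, we get
$$\mathbb E\int\frac{\sigma_L(B(z,r))}{r^d}\,d\sigma_L(z)\le C\iint|\xi-\xi'|^{a_2-d}\,d\mu_1(\xi)\,d\mu_1(\xi')<\infty,$$
uniformly in $r$. By Fatou's lemma, for almost every $L$ the lower $d$-density of $\sigma_L$ is finite $\sigma_L$-almost everywhere. So $\sigma_L$ is absolutely continuous \cite[Theorem 2.12]{Ma}, and its support has positive Lebesgue measure. For every $z$ in the support, the similarity $\xi\mapsto L\xi+z$ maps a point of $\Delta_1$ into $\Delta_2$.
\end{proof}

Let $\delta=\limsup_{R\to\infty}\frac1R\log\#\{\gamma\in\Gamma:|\gamma|\le R\}$. Let $\Lambda^r$ be the compact set of those $\xi\in\partial\HH$ for which the whole ray $[o,\xi)$ lies within distance $r$ of $\Gamma o$. The theorem of Bishop and Jones \cite{BJ} (see \cite[Theorem 1.2.1]{DSU} for this form) states that
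\begin{equation}\label{bj}
\delta=\dim_H\Lambda_c(\Gamma)=\sup_r\dim_H\Lambda^r.
\end{equation}
Define the \emph{excess} of a code of radius $R$ by $e(\W)=\log\#\W-cR$, and put $C_3=(1+c)C_2$.

\begin{prop}\label{conf}
If a code $\W\subset U^p$ has $e(\W)>C_3$, then the set $\V$ of Lemma \ref{cantor} is confining.
\end{prop}

\begin{proof}
The hypothesis gives $\log\#\W>C_2$ and $\dim_H\Delta>c$. By \eqref{bj} there is $r$ with $\dim_H\Delta+\dim_H\Lambda^r>d$. By Lemma \ref{inter} there is a compact set $\tilde K\subset G$ of positive volume such that each $x\in\tilde K$ maps some $\xi\in\Delta$ into $\Lambda^r$. Let $(v_j)$ be the sequence with limit $\xi$. The points $xg_{v_1}\cdots g_{v_j}o$ lie within $C_2$ of the ray $[xo,x\xi)$. That ray lies within $|x|$ of $[o,x\xi)$, which lies within $r$ of $\Gamma o$. Hence the states $\Gamma xg_{v_1}\cdots g_{v_j}$ remain in a compact set independent of $x$. So do the states at the intermediate times, because $\V$ is finite.
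\end{proof}

\subsection{Proofs of Theorems \ref{A} and \ref{B}}
By \eqref{v2} and \eqref{bj}, for each compact $Q$ and each $\epsilon>0$,
\begin{equation}\label{decay}
\vol(Q\cap Qg^{-1})\le C_{Q,\epsilon}\,e^{-(c-\epsilon)|g|}\qquad(g\in G).
\end{equation}
Put $Q'=Q\cdot\{b\in G:|b|\le1\}$, a compact set. Then
\begin{equation}\label{near}
\dist(go,g'o)\le1\quad\Longrightarrow\quad Q\cap Qg^{-1}\subset Q'\cap Q'g'^{-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{A}]
Call $(\ell,s)$ \emph{feasible} if $H_\varphi(\ell,s)\ge c\ell$. All types lie in a compact rectangle and $H_\varphi$ is upper semicontinuous, so the feasible set is compact. Let $\beta_0$ be the minimum of $c\ell+s$ over it, with $\beta_0=\infty$ if it is empty.

{Step 1.} We show $\PP(\varphi)\ge\beta_0$.

Fix a real $\beta<\beta_0$ and a compact set $Q$. Each point $(\ell,s)$ of the rectangle satisfies $c\ell+s>\beta$ or $H_\varphi(\ell,s)<c\ell$. In the first case, \eqref{decay} gives a neighbourhood $V$ of the point such that
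$$\vol(Q\cap Qg_\omega^{-1})\le e^{-\beta n+S\varphi(\omega)}$$
for all large $n$ and all $\omega\in U^n$ of type in $V$.

In the second case, take a neighbourhood $V$ and a largest family of words of length $n$ and type in $V$ with $1$-separated points. By \eqref{near}, the sets $Q'\cap Q'g_\omega^{-1}$ of these $N_n(V)$ words cover the sets $Q\cap Qg_\omega^{-1}$ of all words of length $n$ and type in $V$. If $V$ is small, then by \eqref{decay} and $H_\varphi(\ell,s)<c\ell$ the total volume of this cover decays exponentially in $n$.

Finitely many of these neighbourhoods cover the rectangle. Let $Z_n$ be the union of the covers coming from those of the second kind. Proposition \ref{crit}(1) now applies.

{Step 2.} We construct confining sets when $\dim_H\Lambda_c(\Pi)>c$.

By \eqref{mercat} there is a code $\mathcal B$ with $e(\mathcal B)\ge(1+c)C_1+1$. Appending $\mathcal B$ to any code by Lemma \ref{glue} raises the excess by at least $1$. Start from a code $\W_0\subset U^n$ of radius $R_0$ and append $\mathcal B$ a total of $j\ge1$ times. The resulting words have $O(j)$ different lengths, and we keep those of the most frequent length $p$. This gives a code $\W\subset U^p$ of radius $R$ with
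\begin{gather*}
p=n+O(j),\qquad R=R_0+O(j),\qquad\max_\W S\varphi\le\max_{\W_0}S\varphi+O(j),\\
e(\W)\ge e(\W_0)+j-\log j-O(1).
\end{gather*}
The constants do not depend on $\W_0$, $n$ or $j$. If $e(\W)>C_3$, discard words until $C_3<e(\W)\le C_3+1$. Proposition \ref{conf} then gives a confining set $\V\subset U^\tau$ with $n\le\tau\le n+O(j)$ and
\begin{equation}\label{price}
\log\sum_{\omega\in\V}e^{S\varphi(\omega)}\le cR_0+\max_{\W_0}S\varphi+O(j).
\end{equation}
Any $\W_0$ works if $j$ is large. So $\PP(\varphi)<\infty$ by Proposition \ref{crit}(2), and $\beta_0<\infty$ by Step 1.

{Step 3.} We show $\PP(\varphi)\le\beta_0$ under the same assumption.

Let $(\ell,s)$ be feasible with $c\ell+s=\beta_0$, and let $0<\epsilon<1$. For infinitely many $n$ there are at least $e^{n(c\ell-\epsilon)}$ words of length $n$ with $1$-separated points and type within $\epsilon$ of $(\ell,s)$. They fall into $O(n)$ codes according to radius. For large $n$ the largest of these, $\W_0$, satisfies
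$$R_0\le n(\ell+\epsilon),\qquad\max_{\W_0}S\varphi\le n(s+\epsilon),\qquad e(\W_0)\ge-(c+2)\epsilon n.$$
Apply Step 2 with $j=\lceil(c+3)\epsilon n\rceil$, which makes $e(\W)>C_3$ for large $n$. By \eqref{price} and Proposition \ref{crit}(2), $\PP(\varphi)\le\beta_0+O(\epsilon)$. This proves (1).

{Step 4.} We prove (2).

Fix a compact set $Q$. Consider the points $x\in Q$ such that $xg\in Q$ for some $g\in\Pi$ with $R\le|g|<R+1$. By \eqref{decay} and \eqref{near} they lie in a set of volume at most $C_{Q',\epsilon}N(R)e^{-(c-\epsilon)R}$, for $0<\epsilon<c$. By \eqref{mercat} this is summable over $R$ when $\epsilon$ is small. The Borel--Cantelli lemma shows that $\{g\in\Pi:xg\in Q\}$ is bounded for almost every $x\in Q$. It remains to exhaust $X$ by a sequence of compact sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Use the upper half-space model with $o=(\xi_*,1)$, where $\xi_*\in\Lambda_U$. Then $g_\omega o=(g_\omega\xi_*,e^{-S\psi(\omega)})$, and the first coordinate lies in the compact set $\Lambda_U$. Hence
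$$|g_\omega|=S\psi(\omega)+O(1).$$
The limit points of $\Pi$ are the points of $\Lambda_U$, and all of them are conical. None is fixed by $\Pi$, since $\Lambda_U$ would then be a single point. So Theorem \ref{A}(1) applies.

For $\varphi=-t\psi$ the feasible points are the pairs $(\ell,-t\ell)$ with $H_0(\ell,0)\ge c\ell$. These $\ell$ form a non-empty compact subset of $[\min\psi,\max\psi]$ that does not depend on $t$. Thus $\PP(-t\psi)=\min_\ell(c-t)\ell$, which vanishes exactly for $t=c$.

Now let $U$ be finite and let the sets $g_u\Lambda_U$ be at mutual distance at least $\epsilon_0>0$. For distinct $\omega,\omega'\in U^n$, the distance $|g_\omega\xi_*-g_{\omega'}\xi_*|$ is at least $\epsilon_0$ times the larger of the two contraction ratios. So the points $g_\omega o$, $\omega\in U^n$, are uniformly separated in $\HH$, and $N_n(V)$ is comparable to the number of all words of length $n$ and type in $V$. Counting words by their letter frequencies gives
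$$H_\varphi(\ell,s)=\max\Big\{-\sum p_u\log p_u:\ \sum p_u\psi(u)=\ell,\ \sum p_u\varphi(u)=s\Big\},$$
and the last formula follows.
\end{proof}

\begin{rem}
In the last formula, suppose that $c>0$ and that $\psi$ has a unique minimum. The constraint excludes the point mass at that minimum. Hence $\PP(0)$ is strictly larger than $c\min\psi$, the bound given by \eqref{decay} alone.
\end{rem}

\section{Variational principle in arbitrary rank}

In this section, we prepare the algebraic tools in subsection 4.1, prove Theorem \ref{Cthm} in subsection 4.2, and deduce Theorem \ref{Dthm} and Corollary \ref{E} in subsection 4.3.

\subsection{The growth indicator and returns of $\Gamma$}
The limit cone $\LL\subset\fa^+$ is the asymptotic cone of $\kappa(\Gamma)$. The growth indicator is the positively homogeneous function
$$\Psi(v)=\lim_{\eta\to0}\limsup_{T\to\infty,\,T\in\N}\frac1T\log\#\{\gamma\in\Gamma:\|\kappa(\gamma)-Tv\|\le\eta T\}.$$
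This agrees with Quint's definition by cones. Indeed, for $v\ne0$ these balls lie in a thin cone around $v$ and cover all but a bounded part of a thinner one. For Zariski dense $\Gamma$ we use the following facts.
\begin{enumerate}
\item[(F1)] $\LL$ is convex \cite{Be}. The function $\Psi$ is concave and upper semicontinuous, satisfies $0\le\Psi\le2\rho$ on $\LL$, and equals $-\infty$ off $\LL$ \cite{Q}. So $c_\Gamma$ is convex and lower semicontinuous, and it is continuous on $\inte\LL$.
\item[(F2)] The limit set $\Lambda$ is non-empty, $\Gamma$-invariant and contained in the closure of every $\Gamma$-orbit in the flag manifold \cite{Be}.
\item[(F3)] For all $k_1,k_2\in G$, the set $k_2\Gamma k_1$ meets the Zariski open cell $N^-MAN^+$.
\end{enumerate}
The same facts hold for non-elementary $\Gamma<SO_0(d+1,1)$. There $\LL=[0,\infty)$ and $\Psi(\ell)=\delta\ell$, while (F3) only requires that no orbit in $\partial\HH$ is a single point.

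The first lemma arranges almost the full growth of $\Gamma$ in a direction along a single flat. Selections of this kind go back to \cite{Q}.

\begin{lem}\label{returns}
Let $v\in\inte\LL$. There are $y\in G$, $m_0\in M$, integers $T_j\to\infty$, vectors $z_j\in\fa$ with $z_j/T_j\to v$, and neighbourhoods $V_j$ shrinking to $e$, such that the sets
$$\Gamma_j=y^{-1}\Gamma y\cap V_jm_0e^{z_j}V_j$$
satisfy $\#\Gamma_j\ge e^{T_j(\Psi(v)-o(1))}$.
\end{lem}

\begin{proof}
Fix a Cartan decomposition of each $\gamma\in\Gamma$. Given $j$, cut $G_o$ and the ball $\{z:\|z-Tv\|\le T/j\}$ into pieces of diameter at most $1/j$. The number of pieces is polynomial in $T$. So for some $T_j\ge j$ there are at least $e^{T_j(\Psi(v)-1/j)}$ elements $\gamma$ whose three Cartan factors lie in the same three pieces. Along a subsequence the two pieces of $G_o$ converge to points $k_1$ and $k_2$. The selected elements then have the form
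$$\gamma=k_1\,\varepsilon\,e^{z_j'}\,\varepsilon\,k_2,\qquad z_j'/T_j\to v.$$
Here and below, each $\varepsilon$ denotes some element that tends to $e$ as $j\to\infty$, uniformly over the selected $\gamma$.

By (F3) there is $\gamma_0\in\Gamma$ with $k_2\gamma_0k_1=n^-m_0e^{z_0}n^+$. Put $y=k_2^{-1}n^-$. Then
$$y^{-1}\gamma_0\gamma y=m_0e^{z_0}n^+\varepsilon\,e^{z_j'}\varepsilon\,n^-=\varepsilon\,m_0e^{z_0}\,n^+e^{z_j'}n^-\,\varepsilon.$$
Since $v\in\inte\fa^+$, both $e^{z_j'}n^-e^{-z_j'}$ and $e^{-z_j'}n^+e^{z_j'}$ tend to $e$. Therefore
$$n^+e^{z_j'}n^-=n^+\varepsilon\,e^{z_j'}=\varepsilon\,n^+e^{z_j'}=\varepsilon\,e^{z_j'}\varepsilon.$$
The lemma follows with $z_j=z_0+z_j'$.
\end{proof}

The second lemma is a standard consequence of the method of Abels, Margulis and Soifer \cite{AMS}; compare \cite{Be,BrS}.

\begin{lem}\label{ams}
Let $O\subset G$ be open and non-empty. There is $C$ such that for all $g,g'\in G$ there are $f,f'\in O$ with
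$$\|\kappa(gfg')-\kappa(g)-\kappa(g')\|\le C,\qquad\|\lambda(gf')-\kappa(g)\|\le C.$$
\end{lem}

\begin{proof}
There are irreducible proximal representations $\pi_i$ of $G$ on Euclidean spaces, and a basis $(\chi_i)$ of $\fa^*$, such that $\pi_i(g)$ has norm $e^{\chi_i(\kappa(g))}$ and spectral radius $e^{\chi_i(\lambda(g))}$ \cite[Chapter 6]{BQ}. By Burnside's theorem, $\pi_i(G)$ spans the full matrix algebra. So for matrices $P_i,P_i'$ of norm one, none of the analytic functions $f\mapsto P_i\pi_i(f)P_i'$ and $f\mapsto\operatorname{tr}(P_i\pi_i(f))$ vanishes identically. They are therefore all non-zero at some $f\in O$. By compactness, $f$ can be taken from a fixed finite subset of $O$, with a uniform lower bound on these functions. Apply this to the normalizations of $\pi_i(g)$ and $\pi_i(g')$. It remains to note that the spectral radius lies between $|\operatorname{tr}|/\dim\pi_i$ and the norm.
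\end{proof}

\subsection{Proof of Theorem \ref{Cthm}}

\begin{proof}[Proof of Theorem \ref{Cthm}]
Let $O\subset\{g_\omega:\omega\in U^k\}$ be open and non-empty. Let $\zeta$ be a word with $\lambda(g_\zeta)\in\inte\LL$. Its powers show that
$$(v_1,s_1):=\frac{(\lambda(g_\zeta),S\varphi(\zeta))}{l(\zeta)}\in J_\varphi.$$
By (F1), $c_\Gamma(v)+s$ attains a finite minimum $\beta_0$ on $J_\varphi$, at a point $(v_0,s_0)$ with $v_0\in\LL$.

{Step 1.} We show $\PP(\varphi)\ge\beta_0$.

Let $\beta<\beta_0$ and let $Q$ be compact. Suppose that $\vol(Q\cap Qg_\omega^{-1})>e^{-\beta l(\omega)+S\varphi(\omega)}$ for arbitrarily long words. Along a subsequence $(\kappa(g_\omega),S\varphi(\omega))/l(\omega)$ tends to some $(v,s)\in J_\varphi$. Then \eqref{v2} gives $\Psi(v)-2\rho(v)\ge-\beta+s$, contrary to $\beta<\beta_0$. So Proposition \ref{crit}(1) applies with $Z_n=\emptyset$.

{Step 2.} We find a nearly optimal periodic control that can be perturbed.

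Fix $\epsilon>0$ and put $(v_t,s_t)=(1-t)(v_0,s_0)+t(v_1,s_1)$. By convexity, for small $t>0$ we have $v_t\in\inte\LL$ and $c_\Gamma(v_t)+s_t<\beta_0+\epsilon$. Take long words $\omega$ approximating $(v_0,s_0)$, and powers $\zeta^i$ with $l(\zeta^i)/l(\omega)\to t/(1-t)$. By Lemma \ref{ams} there are $f,f'\in U^k$ with $g_f,g_{f'}\in O$ such that the words $w=\omega f\zeta^if'$ satisfy
$$\frac{(\lambda(g_w),S\varphi(w))}{l(w)}\to(v_t,s_t).$$
Write $p=l(w)$, $v=\lambda(g_w)$ and $\sigma=S\varphi(w)+2k\|\varphi\|$. Since $c_\Gamma$ is continuous at $v_t$, we can fix $w$ with $v\in\inte\LL$ and
\begin{equation}\label{choice}
c_\Gamma(v)+1+\sigma\le p(\beta_0+\epsilon).
\end{equation}
The periodic measure of $w$ shows that the infimum over $\nu$ in the theorem is at most $\beta_0+\epsilon$. It is at least $\beta_0$, because $(\lambda(\nu),\int\varphi\,d\nu)\in J_\varphi$ for ergodic $\nu$, by the theorems of Kingman and Birkhoff.

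Write $g_w=hme^vh^{-1}$ with $m\in M$, and apply Lemma \ref{returns} to $v$. In Steps 3 and 4 we use the coordinates $x\mapsto y^{-1}xh$. They replace $\Gamma$ by $\Gamma'=y^{-1}\Gamma y$ and each $g_u$ by $h^{-1}g_uh$.

Give $G$ a left-invariant Riemannian metric that is also right $M$-invariant, and let $B_r$ be the closed ball of radius $r$ around $e$. These balls are symmetric and invariant under conjugation by $M$, and $B_rB_{r'}\subset B_{r+r'}$. By varying the last $k$ letters of $w$, we realize in the new coordinates every element of a neighbourhood of $me^v$, by a word of length $p$ with $S\varphi\le\sigma$. Choose $r,\eta>0$ so that this neighbourhood contains $B_{6r}me^{v'}$ whenever $\|v'-v\|\le\eta$. Multiplying $T$ such elements, we see that each
\begin{equation}\label{avail}
b\,m^Te^z,\qquad b\in B_{6r},\quad\|z-Tv\|\le\eta T,
\end{equation}
is realized by a word of length $pT$ with $S\varphi\le\sigma T$.

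{Step 3.} We construct a confining set.

Take $j$ large and write $T=T_j$, $z=z_j$ and $a=m^Te^z$. Let $K_0$ be the image of $MB_{3r}$ in $\Gamma'\backslash G$, and put
$$E=\{x\in MB_{2r}:xa\in\Gamma'MB_{2r}\}.$$
Since $a$ normalizes $M$, we have $EM=E$. Write each $\gamma\in\Gamma_j$ as $b'm_0e^zb''$ with $b',b''\in V_j\subset B_r$. Then $b'a=\gamma b''^{-1}m_0^{-1}m^T$, so the set
$$E_\gamma=b'(B_r\cap aB_ra^{-1})$$
satisfies $E_\gamma a\subset\gamma MB_{2r}$. Hence $E_\gamma\subset E$, and no point lies in more than $\#(\Gamma'\cap MB_{4r})$ of these sets. By \eqref{v1} and Lemma \ref{returns},
\begin{equation}\label{volE}
\vol E\ge C^{-1}\,\#\Gamma_j\,e^{-2\rho(z)}\ge e^{-T(c_\Gamma(v)+o(1))}\qquad(j\to\infty).
\end{equation}

Cover $M$ by sets $B_r\mu_1,\dots,B_r\mu_q$ with $\mu_i\in M$. For every $\mu\in M$ the sets $\mu B_{3r}\mu_i$ cover $MB_{2r}$. As $EM=E$, it follows that $\vol(E\cap\mu B_{3r})\ge\vol(E)/q$. If $x\in\mu B_{3r}$, then $xB_{6r}\supset\mu B_{3r}$. So for every $x\in MB_{3r}$, a uniformly distributed $b\in B_{6r}$ satisfies $xb\in E$ with probability at least
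$$\theta=\frac{\vol E}{q\vol B_{6r}}.$$

Right multiplication by $ba$ is Lipschitz with constant $\|\mathrm{Ad}(ba)^{-1}\|\le e^{CT}$. Take an $re^{-CT}$-dense subset $\mathcal N$ of $MB_{3r}$ with $\log\#\mathcal N=O(T)$. Choose $N=\lceil\theta^{-1}(1+\log\#\mathcal N)\rceil$ independent uniform elements $b_i\in B_{6r}$. Since $\#\mathcal N\,(1-\theta)^N<1$, there is a choice for which each $x'\in\mathcal N$ has $x'b_i\in E$ for some $i$. For $x\in MB_{3r}$ and a nearest point $x'\in\mathcal N$, we then have
$$xb_ia\in x'b_iaB_r\subset\Gamma'MB_{3r}.$$
So every point of $K_0$ is returned to $K_0$ by one of the elements $b_ia$. The words realizing these elements by \eqref{avail} form a confining set $\V\subset U^{pT}$. By \eqref{volE}, $N\le e^{T(c_\Gamma(v)+1)}$ when $j$ is large. Fix such a $j$. Then \eqref{choice} gives
\begin{equation}\label{final}
\sum_{\omega\in\V}e^{S\varphi(\omega)}\le e^{pT(\beta_0+\epsilon)}.
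\end{equation}
Proposition \ref{crit}(2) and Step 1 now show $\PP(\varphi)=\beta_0$.

{Step 4.} We steer every point of $\Omega$ into the interior of $K_0$.

The set $D$ is non-empty because $g_w\in\inte\Pi$. It is open because conjugating an element of $\inte\Pi$ by an element near $e$ keeps it in $\inte\Pi$. So $\Omega$ is open and non-empty.

We claim that $D\subset\Pi h\xi_0$. Let $\xi$ be the attracting flag of a loxodromic $g\in\inte\Pi$. Choose $g'\in O$ such that $g'h\xi_0$ lies in the basin of $\xi$. Then $g^ng'h\xi_0\to\xi$, so $b_ng^ng'h\xi_0=\xi$ for some $b_n\to e$. For large $n$ we have $b_ng\in\Pi$, and the claim follows.

Let $\Gamma x\in\Omega$. By (F2) the open set $xD$ meets $\Gamma y\xi_0$. So $xgh\xi_0\in\Gamma y\xi_0$ for some $g\in\Pi$. In the new coordinates, this means that the state can be steered to $\Gamma'x_*$ with $x_*=n^+\mu e^{z_*}\in N^+MA$.

For large $i$, take $\gamma=b'm_0e^{z_i}b''\in\Gamma_i$ with $b',b''\in V_i$. By \eqref{avail}, the element $(x_*^{-1}b'x_*)\,m^{T_i}e^{z_i-z_*}$ is realized by a word. It takes $x_*$ to
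$$b'n^+e^{z_i}\mu m^{T_i}=\gamma\,b''^{-1}m_0^{-1}\,(e^{-z_i}n^+e^{z_i})\,\mu m^{T_i}.$$
For large $i$ this lies in $\Gamma'MB_r$, whose image is in the interior of $K_0$.

Finally, let $K\subset\Omega$ be compact. By compactness, finitely many words suffice to steer all its points into $K_0$. Following them by words of $\V$ keeps every point of $K$ in one compact set $Q$ forever, and \eqref{final} gives $P_{inv}(\varphi,K,Q)\le\beta_0+\epsilon$. If $\vol K>0$, Step 1 gives $P_{inv}(\varphi,K,Q)\ge\beta_0$ for every compact $Q\supset K$. This completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{Dthm} and Corollary \ref{E}}

\begin{proof}[Proof of Theorem \ref{Dthm}]
In both theorems, the upper and the lower bound for $\PP(\varphi)$ were obtained from Proposition \ref{crit}. Hence the three numbers in that proposition coincide, for every potential.

The function $t\mapsto\PP(\varphi-t\psi)$ is finite, and its difference quotients lie in $[-\max\psi,-\min\psi]$. So it has a unique root. It is negative at $t$ exactly when $P_{inv}(\varphi-t\psi,Q,\C)<0$ for some $(Q,\C)$, that is, when $t>P_{inv,\psi}(\varphi,Q,\C)$ for some $(Q,\C)$. Thus the root is the infimum of these numbers. The same argument with $P_\C(-t\psi,Q,Q)$ gives the statement on BS invariance dimension.
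\end{proof}

\begin{proof}[Proof of Corollary \ref{E}]
On the frame bundle $X$ the vehicle is
$$\dot x=x\Big(Y_0+\sum_{i=1}^du_iY_i\Big),\qquad|u|\le\alpha.$$
Here $Y_0$ generates the geodesic frame flow, and $Y_i$ turns the first frame vector towards the $(i+1)$st. Let $U$ be the set of controls on $[0,1]$ with the weak$^*$ topology, and let $g_u$ be the endpoint of the solution in $G$ that starts at $e$. The vectors $Y_0,\dots,Y_d$ generate the simple Lie algebra of $G$, so the ideal generated by $Y_1,\dots,Y_d$ is the whole algebra. By \cite{SJ}, the set reached at time one has interior points. Thus the system is accessible. Requiring invariance between the sampling times only enlarges $Q$ by a bounded amount.

Let $z(t)$ be a path of the vehicle in $\HH$, and let $b$ be a Busemann function with $\nabla b=\dot z$ at $z(0)$. The Hessian of $b$ is the metric minus $db^2$. So $a(t)=\langle\nabla b,\dot z(t)\rangle$ satisfies
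$$a(0)=1,\qquad\dot a\ge1-a^2-\alpha\sqrt{1-a^2}.$$
The right side is positive for $|a|<\sqrt{1-\alpha^2}$, so $a\ge\sqrt{1-\alpha^2}$ at all times. Hence
\begin{equation}\label{speed}
\dist(z(0),z(t))\ge t\sqrt{1-\alpha^2}.
\end{equation}
A constant control of norm $\alpha$ traces a curve at distance $\operatorname{artanh}\alpha$ from a geodesic. The corresponding $g_u$ is loxodromic with translation length $\sqrt{1-\alpha^2}$. Therefore $\min\{\ell:(\ell,0)\in J_0\}=\sqrt{1-\alpha^2}$. The formula now follows from Theorem \ref{Cthm} and \eqref{bj}.

Let $\Gamma$ be convex cocompact. By \eqref{speed}, every trajectory lifts to a quasi-geodesic with uniform constants. If the trajectory is bounded in $X$, the endpoint of the lift lies in $\Lambda$. By the Morse lemma, a bounded trajectory starting in $K$ thus stays within a distance of the convex core that depends only on $K$ and $\alpha$. So all such trajectories lie in one compact set $Q_K$. The controls of Step 4 above produce bounded trajectories for every $\epsilon$. Hence each compact $Q\supset Q_K$ attains the infimum.

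Let $\Gamma\backslash\HH$ be a regular cover of a closed hyperbolic manifold. Then $\Lambda=\partial\HH$, so $\Omega=X$. By Sullivan \cite{Su}, $\delta=d$ exactly when the bottom of the spectrum of the Laplacian on $\Gamma\backslash\HH$ is zero. By Brooks \cite{Br}, this happens exactly when the deck group is amenable.
\end{proof}

\end{document}
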